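# Least-Squares Algorithms Which Minimize Error in Any Absolute Norm Using about $\sqrt{n/\varepsilon}$ Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overdetermined linear system in $n$ unknowns can be solved to relative error $\varepsilon$, in any absolute norm, by $\tilde O(\sqrt{n/\varepsilon})$ weighted least-squares solves. For symmetric norms $\tilde O(n^{1/3}\varepsilon^{-2/3})$ solves suffice. The number of equations enters only through logarithms. A short randomized procedure selects one set of weights, which with high probability serves for all later solves and every right-hand side. We count only solves, and treat the auxiliary convex programs, which do not involve the matrix, as solved exactly.

## 1. INTRODUCTION

Consider a real system $Ax=b$ in $n$ unknowns, with its equations divided into $m$ nonempty groups. We write $A_i$ and $z_i$ for the parts of $A$ and of a residual vector $z$ belonging to group $i$, and $|\cdot|$ for Euclidean length. The usual case is one equation per group.

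Let $\nu$ be an *absolute* norm on $\mathbb R^m$, that is, one unaffected by changes of sign of the coordinates. Such a norm is monotone on the positive orthant. Put

$$\|z\|=\nu(|z_1|,\dots,|z_m|). \tag{1.1}$$

The dual norm $\|\cdot\|'$, for the standard inner product $(\,\cdot\mid\cdot\,)$, arises in the same way from the dual $\nu'$ of $\nu$. Our problem is

$$(P)\qquad \rho=\min_x\|b-Ax\|.$$

We suppose $\rho>0$. With $A'$ the transpose, every $y\ne0$ satisfying $A'y=0$ gives the lower bound $(b\mid y)/\|y\|'\le\rho$.

Sreedharan [17] showed that, for any smooth strictly convex norm, (P) can be solved by repeated use of a single least-squares projection. He proved convergence but gave no rate. We ask how many projections are needed.

A *solve* takes positive weights $q_1,\dots,q_m$ and a vector $c$. It returns a minimizer $x$ of $\sum_i q_i|c_i-A_ix|^2$, together with $Ax$. Our algorithms have no other access to $A$.

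Much is known for particular norms.

* For $l^1$ and $l^\infty$, about $m^{1/3}$ solves suffice at fixed accuracy [3, 4]. For $l^p$ with $p\ge2$ the exponent is $(p-2)/(3p-2)$ [1].
* Dependence on $n$ in place of $m$ was obtained by Lee and Sidford [9] for linear programs, with about $\sqrt n$ solves, and by Jambulapati, Liu and Sidford [6] for $l^p$ and $l^\infty$.
* Manoj and Ovsiankin [12] and Manoj and Patel [13] obtained such dependence for sums and maxima of Euclidean norms.

The bounds in terms of $n$ rest on versions of the weights of Lewis [10], tailored to the norm in question. Sketching applies to general symmetric norms, but with an approximation factor that grows with $n$ [15].

For an arbitrary absolute norm we know of only two kinds of bound. One may determine $\operatorname{Im}(A)$ completely with $n$ solves. Or one may use a number of solves of the order of the square root of the number of equations, for instance through the universal barrier [14] with full weight matrices. Thus for a system with $n^2$ or more equations we know of no earlier bound better than the trivial one.

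Call $\nu$ *symmetric* if it is also invariant under permutations. Call it *$p$-convex* if

$$\nu\big((u^p+v^p)^{1/p}\big)^p\le\nu(u)^p+\nu(v)^p\qquad(u,v\ge0),$$

with operations taken coordinatewise. Every absolute norm is 1-convex. The symbol $\tilde O$ hides an absolute constant times a fixed power of $\log(2mn/\varepsilon)$.

**1.1. THEOREM.** *Let $\nu$ be an absolute norm and $0<\varepsilon\le1$. There is a randomized procedure, independent of $b$, which makes $O(\log^2(2mn/\varepsilon))$ solves and selects weights $q$. With probability at least $1-1/(4mn)$ the following then holds for every $b\notin\operatorname{Im}(A)$. A deterministic procedure, making $\tilde O(N_0)$ solves, all with the weights $q$, finds $x$ and $y\neq0$ such that $A'y=0$ and*

$$\|b-Ax\|\le(1+\varepsilon)\frac{(b\mid y)}{\|y\|'}\le(1+\varepsilon)\rho. \tag{1.2}$$

*One may take*

(a) *$N_0=\sqrt{n/\varepsilon}$ for every absolute norm;*

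(b) *$N_0=n^{1/3}\varepsilon^{-2/3}$ if $\nu$ is symmetric;*

(c) *$N_0=(n^\alpha/\varepsilon)^{1/(1+\alpha)}$, where $\alpha=1/p+1/r-1$, if $\nu$ is $p$-convex and $\nu'$ is $r$-convex with $1\le p,r\le2$.*

Neither smoothness nor strict convexity is assumed. Part (a) includes mixed norms nested to any depth. Part (b) includes Orlicz norms, ordered weighted norms, the sum of the $j$ largest errors, and sums of Euclidean norms. For $l^p$ with $p\ge2$, part (c) has the same exponent of $n$ as [6], whose dependence on $\varepsilon$ is better for finite $p$. As in [17], one factorization serves for the whole iteration.

The proof has two parts. First we show that, whatever the current weights, the groups can be split into two sets, with the unit ball small on one and the dual ball small on the other. Doubling the weights on the first set, logarithmically many times, makes both balls small on all groups. This takes the place of Lewis weights and of the fixed-point iteration [5] used to compute them. Second, we show that when both balls are small a cutting-plane method ends quickly.

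Several ideas are borrowed. Lemma 2.1 is Lozanovskii's factorization [11], with its standard refinement for $p$-convex norms. Random estimation of leverages is from [16], and the use of centers of nested sets is as in level methods [2]. The closest precedent for the second part is the work of Karmarkar, O'Carroll and Sidford [7] on games over simplices and Euclidean balls. From it we take the idea that each step either makes progress or improves a low-rank model of the matrix, and the idea of amortizing those improvements over the whole run.

We fix some notation. To *scale by $q$* is to multiply $A_i$, $b_i$ and $z_i$ by $\sqrt{q_i}$, to divide dual vectors by $\sqrt{q_i}$, and to transport the norms accordingly. This preserves (P), the form (1.1), and the hypotheses of (c).

After scaling, $F$ denotes the orthogonal projection onto $\operatorname{Im}(A)$, $E=I-F$, and $s=Eb$. One solve applies $F$ to one vector. The *leverage* $\ell_i(q)$ is the trace of the $i$th diagonal block of $F$. Hence $\sum_i\ell_i\le n$, and every orthonormal family $v^1,v^2,\dots$ in $\operatorname{Im}(A)$ satisfies

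$$\sum_t|v_i^t|^2\le\ell_i. \tag{1.3}$$

## 2.

This section contains the geometric facts. Throughout it the system has been scaled, and $\tau_1,\dots,\tau_m$ are numbers with

$$\tau_i\ge\ell_i+1/m,\qquad \sum_i\tau_i\le8n. \tag{2.0.1}$$

Let $H(u)=\min(u^2,u)$ for $u\ge0$. For a set $S$ of groups put

$$h(z;S)=\sum_{i\in S}\min\big(|z_i|^2,\sqrt{\tau_i}\,|z_i|\big)=\sum_{i\in S}\tau_iH\big(|z_i|/\sqrt{\tau_i}\big).$$

We write $h(z)$ when $S$ contains all the groups. We call $S$ a *$(k,\kappa)$-splitting* if

$$h(z;S)\le k\ \text{ for }\ \|z\|\le1,\qquad h(w;S^c)\le k\ \text{ for }\ \|w\|'\le\kappa.$$

**2.1. LEMMA.** *Let $\nu$ be $p$-convex and $\nu'$ be $r$-convex. For every probability vector $\pi$ with positive entries there are positive vectors $\xi,\zeta$ with $\xi_i\zeta_i=\pi_i$ such that, for all $z$ and $w$,*

$$\sum_i\pi_i(|z_i|/\xi_i)^p\le\|z\|^p,\qquad \sum_i\pi_i(|w_i|/\zeta_i)^r\le(\|w\|')^r. \tag{2.1.1}$$

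*Proof.* Let $\xi$ maximize $\sum\pi_i\log\xi_i$ among positive vectors with $\nu(\xi)\le1$. If $u\ge0$ and $\nu(u)\le1$, then $((1-\delta)\xi^p+\delta u^p)^{1/p}$ is admissible for $0\le\delta<1$. Differentiation at $\delta=0$ gives $\sum\pi_i(u_i/\xi_i)^p\le1$. This is the first inequality.

Put $\zeta=\pi/\xi$. The same argument with $p=1$ shows that $\nu'(\zeta)\le1$. If $v>0$ and $\nu'(v)\le1$, Jensen's inequality gives

$$\sum\pi_i\log(v_i/\zeta_i)\le\log\sum\xi_iv_i\le0.$$

So $\zeta$ solves the corresponding maximum problem for $\nu'$, and the second inequality follows as the first did. Q.E.D.

**2.2. LEMMA.** *Under the hypotheses of Theorem 1.1(c), for every $k>0$ there is a $(k,\kappa)$-splitting with*

$$\kappa=k^{1+\alpha}/(8n)^\alpha. \tag{2.2.1}$$

*Proof.* Put $T=\sum\tau_i$ and apply Lemma 2.1 to $\pi=\tau/T$. Let

$$\theta=(k/T)^{1/p},\qquad S=\{i:\xi_i\le\theta\sqrt{\tau_i}\}.$$

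Since $H(u)\le u^p$, for $\|z\|\le1$ we have

$$h(z;S)\le T\theta^p\sum_i\pi_i(|z_i|/\xi_i)^p\le k.$$

For $i\notin S$ we have $\zeta_i<\sqrt{\tau_i}/(T\theta)$. Since also $H(u)\le u^r$, for $\|w\|'\le\kappa$ we obtain

$$h(w;S^c)\le T\big(\kappa/(T\theta)\big)^r.$$

This is at most $k$ when $\kappa\le k^{1+\alpha}T^{-\alpha}$. That condition holds because $\alpha\ge0$ and $T\le8n$. Q.E.D.

**2.3. LEMMA.** *Suppose that $\nu$ was symmetric before scaling, and that the weights take at most $J+1$ distinct values. For every $k>0$ there is a $(k,\kappa)$-splitting with*

$$\kappa=\frac{\beta^{3/2}}{4\sqrt n},\qquad \beta=\frac{k}{(J+1)\log_2(32mn)\,(1+\log m)}. \tag{2.3.1}$$

*Proof.* Put two groups in the same class if they have the same weight and their numbers $\tau_i$ lie in the same interval $(\bar\tau/2,\bar\tau]$, where $\bar\tau$ is an integral power of 2. There are at most $(J+1)\log_2(32mn)$ classes.

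Fix a class $B$. Then $\bar\tau\,\#B\le16n$, and the scaled norm is invariant under permutations within $B$. Let $\varphi_j$ and $\varphi_j'$ be the values of the scaled $\nu$ and $\nu'$ at the indicator of $j$ members of $B$. Both are nondecreasing in $j$, and $\varphi_j\varphi'_j\ge j$. Therefore the sequences

$$a_j=\frac1{\sqrt{\bar\tau}\,\varphi_j},\qquad c_j=\frac{\kappa}{\sqrt{\bar\tau}\,\varphi'_j}\qquad(1\le j\le\#B)$$

are nonincreasing, and $j\bar\tau a_jc_j\le\kappa$.

We claim that either $j\bar\tau H(a_j)\le\beta$ for all $j$, or $j\bar\tau H(c_j)\le\beta$ for all $j$. Suppose instead that the first inequality fails at $j$ and the second at $l$. By symmetry of the roles we may take $j\le l$. Then $j\bar\tau a_j>\beta$ and $c_l^2>\beta/(16n)$, so that

$$\kappa\ge j\bar\tau a_jc_j\ge j\bar\tau a_jc_l>\beta^{3/2}/(4\sqrt n).$$

This contradiction proves the claim.

If $\|z\|\le1$, the $j$th largest of the numbers $|z_i|/\sqrt{\bar\tau}$, $i\in B$, is at most $a_j$. In the first alternative, therefore,

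$$h(z;B)\le\sum_j\bar\tau H(a_j)\le\beta(1+\log m).$$

In the second alternative the same bound holds for $h(w;B)$ whenever $\|w\|'\le\kappa$. Take for $S$ the union of the classes satisfying the first alternative. Q.E.D.

We next draw a consequence from a bound $h\le N$, where $N$ is a positive integer. Set

$$\Lambda=\log(3+mN),\qquad R=1+\lfloor\log_2(4N)\rfloor,$$

$$\Phi(z)=\sum_i\tau_i\,\psi\big(|z_i|/\sqrt{\tau_i}\big),\qquad \psi(u)=(1+u)\log(1+u)-u.$$

If $h(z)\le N$, then $|z_i|/\sqrt{\tau_i}\le mN$ for every $i$. Since $\psi(u)\le H(u)\log(3+u)$, it follows that

$$0\le\Phi(z)\le N\Lambda,\qquad |z|^2\le mN^2. \tag{2.4.1}$$

The *center* of a nonempty compact convex set $C$ is the point where $\Phi$ is least on $C$. The *core* of $C$ is the compact convex set $\{z\in C:\Phi(z)\le\min_C\Phi+\Lambda\}$.

**2.4. LEMMA.** *Let $C_1\supset\dots\supset C_{4N}$ be nonempty compact convex sets on which $h\le N$, with centers $z^t$. Let $v^1,\dots,v^{4N}\in\operatorname{Im}(A)$ be mutually orthogonal, each of length 0 or 1. Let $a_t$ be the maximum of $|(v^t\mid z-z^t)|$ over $z$ in the core of $C_t$. Then*

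$$\sum_ta_t^2\le64NR^2\Lambda^2. \tag{2.4.2}$$

*Proof.* At any $u\neq0$ in a Euclidean space, the Hessian of $u\mapsto\psi(|u|)$ has the eigenvalues $1/(1+|u|)$ and $\log(1+|u|)/|u|$. The second is at least the first. Hence, if $\bar z$ minimizes $\Phi$ on a convex set containing $z$, Taylor's formula gives

$$\sum_i\frac{|z_i-\bar z_i|^2}{1+\max(|z_i|,|\bar z_i|)/\sqrt{\tau_i}}\le2\big(\Phi(z)-\Phi(\bar z)\big). \tag{2.4.3}$$

For $z$ in the core of $C_t$, put

$$X=\sum_i|v_i^t|\,|z_i-z_i^t|,\qquad W_t=\sum_i|v_i^t|^2\big(1+|z_i^t|/\sqrt{\tau_i}\big).$$

We have $\max(|z_i|,|z_i^t|)\le|z_i^t|+|z_i-z_i^t|$, and $|v_i^t|\le\sqrt{\tau_i}$ by (1.3). So the Cauchy–Schwarz inequality and (2.4.3) give $X^2\le2\Lambda(W_t+X)$. Consequently

$$a_t^2\le4\Lambda W_t+4\Lambda^2. \tag{2.4.4}$$

To estimate $\sum W_t$, set $z^0=0$, which minimizes $\Phi$ on the whole space, and put

$$g_i^t=\big(1+|z_i^t|/\sqrt{\tau_i}\big)^{1/2}-1.$$

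From $(1+g)^2\le2+2g^2$ and (1.3) we get

$$\sum_tW_t\le8N+2\sum_i\tau_i\max_t(g_i^t)^2. \tag{2.4.5}$$

The sets are nested, so (2.4.3) applies to every pair $0\le j<t$. It yields

$$\sum_i\tau_i(g_i^t-g_i^j)^2\le2\big(\Phi(z^t)-\Phi(z^j)\big). \tag{2.4.6}$$

Now we use the dyadic argument of Rademacher and Menshov. Each interval $(0,t]$ is a disjoint union of at most $R$ dyadic intervals of integers contained in $(0,4N]$. Since $g_i^0=0$, the number $\max_t(g_i^t)^2$ is at most $R$ times the sum of the squared increments of $g_i$ over all such intervals. These intervals have $R$ possible lengths. For each length, the right sides of (2.4.6) telescope to at most $2N\Lambda$. Thus

$$\sum_i\tau_i\max_t(g_i^t)^2\le2R^2N\Lambda.$$

Combining this with (2.4.4) and (2.4.5), we find

$$\sum_ta_t^2\le32N\Lambda+16NR^2\Lambda^2+16N\Lambda^2\le64NR^2\Lambda^2.\qquad\text{Q.E.D.}$$

## 3.

We now give the algorithms. Put $\eta=\varepsilon/4$. For a positive integer $k$ let

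$$J=2+\lceil2\log_2(mk)\rceil,\qquad N=(2J+1)k.$$

Define $\kappa$ by (2.2.1) in case (c), by (2.2.1) with $p=r=1$ in case (a), and by (2.3.1) in case (b). Choose the least $k$ for which

$$\eta\kappa>64R^2\Lambda^2. \tag{3.0.1}$$

The numbers $J$, $R$ and $\Lambda$ are $O(\log(2mk))$. Hence $k$ and $N$ are $\tilde O(N_0)$ in each case.

The first algorithm chooses the weights. It is written in the original, unscaled coordinates, and $e_i$ denotes the $i$th unit vector of $\mathbb R^m$.

**3.1. ALGORITHM.** *Step* 1. Set $q_i=\nu(e_i)^2/m$ and $\sigma_i=\infty$ for all $i$, and set $j=0$.

*Step* 2. Make $\lceil16\log(8m^2n(J+1))\rceil$ solves with weights $q$. The right-hand sides are $c_i=g_i/\sqrt{q_i}$, with a fresh standard Gaussian vector $g$ for each solve. Let $M_i$ be the average of $|A_ix|^2$ over the answers. Replace $\sigma_i^2$ by

$$\min\big(\sigma_i^2,\ 2M_i+1/(mq_i)\big),$$

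and put $\tau_i=q_i\sigma_i^2$.

*Step* 3. If $j=J$, return $q$ and $\tau$. Otherwise use Lemma 2.2 or 2.3 to find a $(k,\kappa)$-splitting $S_j$ for the system scaled by $q$. (If those lemmas do not supply one, report failure.)

*Step* 4. Double $q_i$ for all $i\in S_j$, increase $j$ by one, and return to Step 2.

For the remaining algorithms the system is scaled, once and for all, by the weights just returned. The next algorithm tests $\rho$ against the level 1. It uses the function

$$G(z,w)=(w\mid s+Fz).$$

Once $F\hat w$ has been computed, $G(\cdot,\hat w)$ is a known affine function. Once $F\hat z$ has been computed, $G(\hat z,\cdot)$ is a known linear function.

**3.2. ALGORITHM.** *Step* 1. Compute $s$. Set

$$U=\{0\},\qquad \mathcal P=\{z:\|z\|\le1\},\qquad \mathcal D=\{w:\|w\|'\le\kappa\}.$$

*Step* 2. If $\mathcal P$ or $\mathcal D$ is empty, stop. Otherwise find their centers. Apply $F$ to both centers and adjoin the results to the subspace $U$.

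*Step* 3. Let $\Pi$ be the orthogonal projection onto $U$. Solve the game with payoff

$$\hat G(z,w)=(w\mid s+\Pi z),$$

in which $z$ minimizes over the core of $\mathcal P$ and $w$ maximizes over the core of $\mathcal D$. Let $\gamma$ be its value, and let $\hat z,\hat w$ be optimal strategies.

*Step* 4. If $\gamma\ge(1+\eta/2)\kappa$, compute $F\hat w$, adjoin it to $U$, and intersect $\mathcal P$ with $\{z:G(z,\hat w)\le\kappa\}$. Otherwise compute $F\hat z$, adjoin it to $U$, and intersect $\mathcal D$ with $\{w:G(\hat z,w)\ge(1+\eta)\kappa\}$. Return to Step 2.

One pass through Steps 2–4 is called a *round*, and costs three solves. Lemma 4.2 will extract a lower or an upper bound for $\rho$ from the empty set.

**3.3. ALGORITHM.** *Step* 1. Let $x$ be the least-squares solution and let $y=s$.

*Step* 2. Put $\rho_+=\|b-Ax\|$ and $\rho_-=(b\mid y)/\|y\|'$. If $\rho_+\le(1+\varepsilon)\rho_-$, stop.

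*Step* 3. Put $\lambda=\sqrt{\rho_+\rho_-}$ and run Algorithm 3.2 on $b/\lambda$. By Lemma 4.2 this yields either a vector $y$ with $A'y=0$ and $(b\mid y)/\|y\|'>\lambda$, or a vector $x$ with $\|b-Ax\|<(1+\eta)\lambda$. Keep the new vector if it improves the corresponding bound, and return to Step 2.

## 4.

It remains to show that these algorithms have the stated properties. We begin with the weights.

**4.1. THEOREM.** *With probability at least $1-1/(4mn)$, Algorithm 3.1 returns $q$ and $\tau$ satisfying (2.0.1) such that, after scaling by $q$,*

$$h(z)\le N\ \text{ for }\ \|z\|\le1,\qquad h(w)\le N\ \text{ for }\ \|w\|'\le\kappa. \tag{4.1.1}$$

*Proof.* We work in the original coordinates. Deleting dependent columns changes no residual, so we may suppose that $A$ has full column rank. Then

$$\ell_i(q)/q_i=\operatorname{tr}\Big[A_i\Big(\sum_lq_lA_l'A_l\Big)^{-1}A_i'\Big].$$

This quantity does not increase when weights are increased. It is also the expectation of $|A_ix|^2$ in Step 2, where $A_ix$ is a centered Gaussian vector.

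By [8, Lemma 1], the average of $d$ independent copies of the squared length of such a vector lies between half and twice its expectation, except with probability at most $2e^{-d/16}$. Each execution of Step 2 uses fresh randomness. So, with probability at least $1-1/(4mn)$, all the averages $M_i$ have this accuracy. We argue on that event.

By induction, at every stage

$$\frac{\ell_i(q)+1/m}{q_i}\le\sigma_i^2\le4\,\frac{\ell_i(q)+1/m}{q_i}.$$

Taking the minimum with the earlier value preserves the lower bound, because that bound is nonincreasing along the run. Thus (2.0.1) holds at every stage. In case (b) the initial weights are equal, so there are never more than $J+1$ distinct weights. All the required splittings therefore exist.

In the original coordinates, the contributions of group $i$ to $h(z)$ and $h(w)$ at stage $j$ are

$$f_i^j=q_i\min\big(|z_i|^2,\sigma_i|z_i|\big),\qquad d_i^j=\min\big(|w_i|^2/q_i,\ \sigma_i|w_i|\big),$$

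where $q$ and $\sigma$ have their values at that stage. Along the run $q_i$ never decreases and $\sigma_i$ never increases.

Let $\|z\|\le1$. If $j$ is the last stage with $i\in S_j$, then $f_i^J\le2f_i^j$. If there is no such stage, then $f_i^J\le\nu(e_i)^2|z_i|^2/m\le1/m$. Hence

$$\sum_if_i^J\le1+2\sum_{j<J}\sum_{i\in S_j}f_i^j\le1+2Jk\le N.$$

For the dual bound, we first show that no group lies in all the sets $S_j$. Suppose $i\in S_j$, and apply the splitting inequality to a vector of norm 1 supported on group $i$. Its scaled length is $u=\sqrt{q_i}/\nu(e_i)$. Since $\tau_i\ge1/m$, we get $\min(u^2,u/\sqrt m)\le k$, and so $u\le k\sqrt m$. Thus $q_i$ is at most $m^2k^2$ times its initial value. It follows that $i$ lies in at most $1+2\log_2(mk)<J$ of the sets $S_0,\dots,S_{J-1}$.

Since $d_i^j$ is nonincreasing in $j$, we conclude for $\|w\|'\le\kappa$ that

$$\sum_id_i^J\le\sum_{j<J}\sum_{i\notin S_j}d_i^j\le Jk\le N.\qquad\text{Q.E.D.}$$

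From here on the system is scaled, and (2.0.1) and (4.1.1) hold.

**4.2. LEMMA.** *If Algorithm 3.2 stops with $\mathcal P$ empty, we can find $y$ with $A'y=0$ and $(b\mid y)>\|y\|'$. If it stops with $\mathcal D$ empty, we can find $x$ with $\|b-Ax\|<1+\eta$. At most one further solve is needed.*

*Proof.* Suppose $\mathcal P$ is empty. By the minimax theorem, some convex combination $\bar w$ of the vectors $\hat w$ used in its cuts satisfies $G(z,\bar w)>\kappa$ for all $\|z\|\le1$. That is,

$$(\bar w\mid s)-\|F\bar w\|'>\kappa.$$

Put $y=E\bar w$. Then $A'y=0$ and

$$\|y\|'\le\kappa+\|F\bar w\|'<(\bar w\mid s)=(b\mid y).$$

Suppose $\mathcal D$ is empty. Then some convex combination $\bar z$ of the vectors $\hat z$ used in its cuts satisfies $G(\bar z,w)<(1+\eta)\kappa$ for all $\|w\|'\le\kappa$. Hence $\|s+F\bar z\|<1+\eta$. The least-squares solution $x$ for the right-hand side $b-\bar z$ has $b-Ax=s+F\bar z$. Q.E.D.

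**4.3. THEOREM.** *Algorithm 3.2 stops after fewer than $4N$ rounds.*

*Proof.* Suppose that $4N$ rounds are carried out. Let $z^t$ and $w^t$ be the centers in round $t$.

With $\Pi$ as in Step 3 of that round, let $e$ be $(F-\Pi)\hat w$ or $(F-\Pi)\hat z$, according to the branch taken in Step 4. Put $v^t=e/|e|$, or $v^t=0$ if $e=0$. The vector $v^t$ lies in $\operatorname{Im}(A)$. It is orthogonal to $U$ before Step 4 and belongs to $U$ afterwards. So the vectors $v^t$ are mutually orthogonal. Also, $Fz^t$ and $Fw^t$ were placed in $U$ in Step 2, and therefore

$$(v^t\mid z^t)=(v^t\mid w^t)=0.$$

Let $a_t$ and $c_t$ be the maxima of $|(v^t\mid\cdot\,)|$ over the cores of $\mathcal P$ and $\mathcal D$ in round $t$. Lemma 2.4 applies to both sequences of sets. With the Cauchy–Schwarz inequality and (3.0.1), it gives

$$\sum_ta_tc_t\le64NR^2\Lambda^2<N\eta\kappa. \tag{4.3.1}$$

Hence more than $2N$ rounds satisfy $a_tc_t<\eta\kappa/2$. We show that in each of these rounds the cut removes a whole core.

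Consider the first branch of Step 4. There $|e|=(v^t\mid\hat w)\le c_t$. For every $z$ in the core of $\mathcal P$,

$$G(z,\hat w)=\hat G(z,\hat w)+(e\mid z)\ge\gamma-a_tc_t>\kappa.$$

Thus $z$ is removed. In the second branch $|e|=(v^t\mid\hat z)\le a_t$. For every $w$ in the core of $\mathcal D$,

$$G(\hat z,w)=\hat G(\hat z,w)+(e\mid w)\le\gamma+a_tc_t<(1+\eta)\kappa.$$

Thus $w$ is removed.

Removing the core of a set either empties it or raises the minimum of $\Phi$ on it by more than $\Lambda$. By (2.4.1), this can happen at most $N$ times to $\mathcal P$ and at most $N$ times to $\mathcal D$. That contradicts the count following (4.3.1). Q.E.D.

**4.4. Proof of Theorem 1.1.** Algorithm 3.1 does not use $b$, and it makes $O(J\log(2mnJ))=O(\log^2(2mn/\varepsilon))$ solves. Suppose that the conclusion of Theorem 4.1 holds, and run Algorithm 3.3.

Since $\kappa>1$, (2.4.1) and (4.1.1) show that the unit balls of $\|\cdot\|$ and $\|\cdot\|'$ both lie in the Euclidean ball of radius $\sqrt m\,N$. By duality, $\|s\|$ and $\|s\|'$ are both at most $\sqrt m\,N|s|$. So initially

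$$\rho_+/\rho_-=\|s\|\,\|s\|'/|s|^2\le mN^2.$$

Each execution of Step 3 replaces $\log(\rho_+/\rho_-)$ by at most half its value plus $\eta$. After $O(\log(2mn/\varepsilon))$ executions this logarithm is at most

$$2\eta+\varepsilon/10\le\log(1+\varepsilon),$$

and the algorithm stops.

By Lemma 4.2 and Theorem 4.3, each execution uses $O(N)=\tilde O(N_0)$ solves, all with the same weights. Undoing the scaling gives (1.2). Q.E.D.

*Remark.* Lemma 4.2, Theorem 4.3 and the argument in 4.4 use the norm only through (4.1.1). Let $\|\cdot\|_0$ be any norm with $\|z\|\le\|z\|_0\le D\|z\|$ for all $z$. Then (4.1.1) holds for $\|\cdot\|_0$ with $\kappa/D$ in place of $\kappa$. So Theorem 1.1 extends to $\|\cdot\|_0$, with $\varepsilon/D$ in place of $\varepsilon$ in the counts.

The theorem bounds solves and not running time, and we prove no matching lower bound. We leave open whether $\tilde O(\sqrt n)$ solves suffice, at fixed accuracy, for norms with no such coordinate structure, if full weight matrices are allowed.
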